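# A short convergence proof for the dual Newton strategy

Claude

*Autonomous unpublished manuscript*

**Abstract** The dual Newton strategy of Frasch, Sager and Diehl solves strictly convex quadratic programs by a regularized Newton method on a partial dual. We give a short proof of their convergence theorem: with exact line search, on a feasible problem satisfying the linear independence constraint qualification, the iterates reach the unique dual solution in finitely many steps. The proof shows that any working set used infinitely often is also a working set at a solution. It needs no compactness argument and no local analysis. Without the constraint qualification, the iterates still converge to a dual solution. We also give a short proof that, if only the coupling constraints cause infeasibility, the iterates approach a ray for all sufficiently large Levenberg–Marquardt parameters. An example refutes the conjecture that every positive parameter suffices.

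**Keywords** Quadratic programming · Dual decomposition · Nonsmooth Newton method · Finite termination · Infeasibility

**Mathematics Subject Classification** 90C20 · 49M15 · 49M29

## 1 Introduction

Model predictive control and moving horizon estimation lead to quadratic programs (QPs) whose variables are grouped into stages and linked by linear dynamics. After stacking the stages, such a problem reads

$$
\min_z\; q(z):=\tfrac12 z^\top Hz+g^\top z\quad\text{s.t.}\quad Cz+c=0,\quad Dz\le b, \tag{P}
$$

with $H\succ0$. The equations couple the stages. The inequalities are the stage constraints, with each two-sided bound written as two rows. We make no use of the block structure.

Frasch, Sager and Diehl [5], building on [4, 8], dualize the equations and maximize the dual function by a nonsmooth Newton method. Their main convergence result is global convergence and finite termination for feasible problems, under their standing assumption of the linear independence constraint qualification (LICQ) [5, Theorem 9, Corollary 11]. Its counterpart for infeasible problems is convergence to a ray under sufficiently large regularization [5, Theorem 16].

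Finite termination of Newton methods for piecewise quadratic functions has a long history [8, 9, 11, 16], which includes Han's method for linear inequalities (see [1]). The usual proof, followed in [5, 9], has two phases. First the iterates are shown to converge, using bounded level sets and accumulation points. Then one finds a neighborhood of the limit in which the Newton step is exact. The recent analysis of a related method in [3] also obtains termination from such a neighborhood. The proof in [5] additionally uses continuity of parametric QP solutions and Danskin's theorem, and treats weakly active constraints separately.

In this paper we follow the gradients instead of the iterates. The gradients tend to zero, and those compatible with a given working set form a closed set. A working set that keeps recurring is therefore compatible with the gradient zero, and under LICQ its Newton step hits the solution from any distance. This gives convergence and termination at once (Theorem 4), without either of the two phases. The same lemma leads to convergence without LICQ (Corollary 6) and is the basis of our proof of the ray theorem (Theorem 7).

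The ingredients are classical. Lemmas 1 and 2 are standard estimates. Closedness of the images of finitely many polyhedra underlies Robinson's work [13], and Langlois, Onwunta and Darbon use a similar closedness argument to bound descent directions away from zero [7, proof of Proposition 5.1]. Lemma 5 is Polyak's argument for linear convergence [12]. In the infeasible case we use the smallest feasible shift, as in [2], and the shifted dual function, as in [5] and [15, Proposition 2.5]. Comparison with an invariant half-line is familiar from nonexpansive maps [6]. Our contribution is the shorter route through these ideas, the estimate in Step 2 of Theorem 7, and the counterexample to [5, Conjecture 17].

No result of [5] is used. Besides linear algebra and calculus, we need two textbook facts.

* **(F1)** A strictly convex quadratic function has a unique minimizer on a nonempty polyhedron, and the Karush–Kuhn–Tucker conditions characterize it [10, Chapters 12 and 16].
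* **(F2)** An affine image of a polyhedron is a polyhedron, and hence closed [14, Theorem 19.3].

## 2 Method description

Let $X:=\{z: Dz\le b\}$. This set is empty exactly when some stage QP is infeasible, in which case the method produces no iterates. From now on $X\ne\emptyset$. Norms are Euclidean, and $L>0$ is a constant with $\|Cw\|^2\le L\,w^\top Hw$ for all $w$.

### 2.1 Dual decomposition

Put $\mathcal L(z,\lambda):=q(z)+\lambda^\top(Cz+c)$, let $z(\lambda)$ be the minimizer of $\mathcal L(\cdot,\lambda)$ on $X$, and define

$$
f(\lambda):=\mathcal L(z(\lambda),\lambda),\qquad G(\lambda):=Cz(\lambda)+c .
$$

**Definition 1** A set $W$ of row indices of $D$ is a *working set at* $\lambda$ if there are $z,\mu$ with

$$
Hz+g+C^\top\lambda+D_W^\top\mu=0,\qquad \mu\ge0,\qquad D_Wz=b_W,\qquad Dz\le b. \tag{1}
$$

We write $P_W$ for the set of all such $\lambda$.

By (F1), system (1) forces $z=z(\lambda)$, and the set of all rows active at $z(\lambda)$ is a working set at $\lambda$. The solutions $(z,\lambda,\mu)$ of (1) form a polyhedron. Its images under $(z,\lambda,\mu)\mapsto\lambda$ and $(z,\lambda,\mu)\mapsto Cz+c$ are $P_W$ and $G(P_W)$. By (F2), **both $P_W$ and $G(P_W)$ are closed polyhedra.**

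Let the columns of $Z_W$ be a basis of $\ker D_W$. The Newton matrix of $W$ is

$$
M_W:=CZ_W(Z_W^\top HZ_W)^{-1}Z_W^\top C^\top\succeq0, \tag{2}
$$

read as $0$ if the kernel is trivial.

### 2.2 The Newton iteration

Start from any $\lambda^0$. At $\lambda^i$ choose any working set $W_i$, write $G_i:=G(\lambda^i)$ and $M_i:=M_{W_i}$, and set

$$
d_i:=B_i^{-1}G_i,\qquad \alpha_i\in\arg\max_{0\le\alpha\le1}f(\lambda^i+\alpha d_i),\qquad \lambda^{i+1}:=\lambda^i+\alpha_id_i. \tag{3}
$$

The matrices $B_i$ are symmetric and satisfy

$$
\beta I\preceq B_i\preceq\bar\beta I\quad\text{for constants }0<\beta\le\bar\beta,\qquad B_i=M_i\ \text{ whenever }M_i\succ0. \tag{4}
$$

If $G_i=0$, the sequence is constant from then on.

**Remark 1** This covers Algorithm 1 of [5] with exact line search, in exact arithmetic. Both regularizations proposed there, Levenberg–Marquardt and modified Cholesky, produce finitely many positive definite matrices, so (4) holds. Because $P_W$ is closed, the Hessian of any adjacent region is an admissible choice of $M_i$ on a boundary between regions.

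### 2.3 Properties of the dual function

**Lemma 1** *For all $\lambda,s$,*

$$
f(\lambda)+G(\lambda)^\top s-\tfrac L2\|s\|^2\;\le\; f(\lambda+s)\;\le\; f(\lambda)+G(\lambda)^\top s. \tag{5}
$$

*In particular $\nabla f=G$. Moreover,*

$$
G(\lambda)-G(\lambda')=M_W(\lambda'-\lambda)\qquad\text{for }\lambda,\lambda'\in P_W. \tag{6}
$$

*Proof* The upper bound in (5) is $\mathcal L(z(\lambda),\lambda+s)$. For the lower bound, let $y\in X$ and $w:=y-z(\lambda)$. In the expansion of $\mathcal L(\cdot,\lambda)$ about its minimizer on $X$, the linear term is nonnegative, so

$$
\mathcal L(y,\lambda)\ge f(\lambda)+\tfrac12w^\top Hw\ge f(\lambda)+\tfrac1{2L}\|Cw\|^2. \tag{7}
$$

Add $s^\top(Cy+c)=s^\top G(\lambda)+s^\top Cw$, use $\frac1{2L}\|Cw\|^2+s^\top Cw\ge-\frac L2\|s\|^2$, and minimize over $y$.

For (6), subtract the two systems (1). This gives $z(\lambda)-z(\lambda')=Z_W\xi$ with $Z_W^\top HZ_W\xi=Z_W^\top C^\top(\lambda'-\lambda)$. Solve for $\xi$ and multiply by $CZ_W$. □

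## 3 Finite convergence

**Lemma 2** (Ascent) *There is $\gamma>0$ such that the iterates (3)–(4) satisfy*

$$
f(\lambda^{i+1})\ge f(\lambda^i)+\gamma\|G_i\|^2\qquad\text{for all }i. \tag{8}
$$

*Proof* The line search does at least as well as the step size $\tau:=\min\{1,\beta/L\}$. Since $G_i^\top d_i\ge\beta\|d_i\|^2$, inequality (5) shows that this step gains at least

$$
\tau G_i^\top d_i-\tfrac L2\tau^2\|d_i\|^2\ge\tfrac\tau2G_i^\top d_i\ge\tfrac{\tau}{2\bar\beta}\|G_i\|^2. \qquad\square
$$

In the rest of this section (P) is feasible, $z^*$ is its solution, and $A$ is the set of rows of $D$ active at $z^*$. We call $W$ *recurrent* if $W=W_i$ for infinitely many $i$. There are only finitely many index sets, so $W_i$ is recurrent for all large $i$.

**Lemma 3** (Recurrent working sets) *Let (P) be feasible, and let $\lambda^i\in P_{W_i}$ be any sequence satisfying (8) for some $\gamma>0$. For each recurrent $W$ there is $\lambda_W\in P_W$ with*

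$$
G(\lambda_W)=0,\qquad z(\lambda_W)=z^*,\qquad f(\lambda_W)=q(z^*)=\max f.
$$

*Proof* We have $f(\lambda)\le\mathcal L(z^*,\lambda)=q(z^*)$ for all $\lambda$, so (8) gives $G_i\to0$. The closed set $G(P_W)$ contains $G_i$ for infinitely many $i$, and therefore contains $0$. Choose $\lambda_W\in P_W$ with $G(\lambda_W)=0$. Then $z(\lambda_W)$ is feasible for (P) and has objective value $f(\lambda_W)\le q(z^*)$, so it equals $z^*$. □

Of LICQ at $z^*$ we need only the immediate consequence

$$
C^\top s\in\operatorname{range}D_A^\top\quad\Longrightarrow\quad s=0. \tag{9}
$$

**Theorem 4** (Global convergence and finite termination; [5, Theorem 9, Corollary 11]) *Let (P) be feasible and let LICQ, or just (9), hold at $z^*$. Then $f$ has a unique maximizer $\lambda^*$, with $G(\lambda^*)=0$ and $z(\lambda^*)=z^*$. From any starting point, the iterates (3)–(4) satisfy $\lambda^i=\lambda^*$ for all large $i$.*

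*Proof* First, $M_W\succ0$ for every $W\subseteq A$. Indeed, $s^\top M_Ws=0$ gives $Z_W^\top C^\top s=0$ by (2). Thus $C^\top s\in\operatorname{range}D_W^\top$, and $s=0$ by (9).

Fix a recurrent $W$ and let $\lambda^*:=\lambda_W$ be given by Lemmas 2 and 3. Since $z(\lambda^*)=z^*$, we have $W\subseteq A$. Every maximizer $\lambda$ satisfies $f(\lambda)=q(z^*)=\mathcal L(z^*,\lambda)$, and so $z(\lambda)=z^*$. Hence all maximizers are zeros of $G$ in $P_A$. By (6) and $M_A\succ0$, there is only one.

Now take any $i$ with $W_i=W$. Then $B_i=M_W$, and (6) gives

$$
d_i=M_W^{-1}\bigl(G(\lambda^i)-G(\lambda^*)\bigr)=\lambda^*-\lambda^i .
$$

The search segment ends at the unique maximizer, so $\lambda^{i+1}=\lambda^*$. All later steps are zero. □

This completes the proof of the main result. The next lemma removes LICQ from the convergence statement and is used again in Sect. 4.

**Lemma 5** *Under the assumptions of Lemma 3, $\sum_i\|G_i\|<\infty$ and $f(\lambda^i)\to\max f$.*

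*Proof* Choose $\kappa>\gamma$ such that every positive eigenvalue of every $M_W$ is at least $1/\kappa$. For large $i$ the set $W=W_i$ is recurrent. With $e:=\lambda_W-\lambda^i$, equation (6) gives $G_i=M_We$, and (5) gives

$$
\Delta_i:=\max f-f(\lambda^i)\le G_i^\top e=e^\top M_We\le\kappa\|M_We\|^2=\kappa\|G_i\|^2 .
$$

By (8), $\Delta_{i+1}\le(1-\gamma/\kappa)\Delta_i$ and $\gamma\|G_i\|^2\le\Delta_i$. Thus $\Delta_i$ and $\|G_i\|$ decay geometrically. □

**Corollary 6** *If (P) is feasible, the iterates (3)–(4) converge to a maximizer of $f$, which is a zero of $G$.*

*Proof* The step lengths are at most $\|G_i\|/\beta$, so they are summable. The limit maximizes $f$ by Lemma 5 and continuity, and $G=\nabla f$ vanishes there. □

## 4 Infeasible problems

Now let (P) be infeasible, still with $X\neq\emptyset$. As in [5, Sect. 5], we use Levenberg–Marquardt regularization with a fixed $\delta>0$:

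$$
B_i=M_i\ \text{ if }M_i\succ0,\qquad B_i=M_i+\delta I\ \text{ otherwise}. \tag{10}
$$

**Definition 2** (cf. [5, Definitions 3 and 4]) A half-line $\{\lambda^\ddagger+tv:t\ge0\}$ is an *infinite ray* if the active set $W$ of $z(\cdot)$ is constant on it, $M_Wv=0$, and $G(\lambda^\ddagger)^\top v>0$. It is a *ridge* if, in addition, $v$ is a positive multiple of $G(\lambda^\ddagger)$.

### 4.1 The shifted problem

By (F2), $\{Cz+c:z\in X\}$ is a nonempty polyhedron, and it does not contain $0$. Let $v\ne0$ be its point of least norm. Since $G$ takes its values in this polyhedron,

$$
\|G(\lambda)\|\ge\|v\|,\qquad v^\top(G(\lambda)-v)\ge0\qquad\text{for all }\lambda. \tag{11}
$$

Replacing $c$ by $c-v$ makes (P) feasible and changes none of $z(\lambda)$, $P_W$, $M_W$. The new dual function is $\tilde f(\lambda)=f(\lambda)-v^\top\lambda$, with gradient $G-v$. It has a maximizer $\bar\lambda$, by Lemmas 2 and 3 applied to the shifted problem. By (11), $\tilde f$ is nondecreasing in the direction $v$. All points $\bar\lambda+tv$ with $t\ge0$ are therefore maximizers, and

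$$
G(\bar\lambda+tv)=v\qquad(t\ge0). \tag{12}
$$

We need two more standard bounds. Put $y=z(\lambda')$ in (7), exchange $\lambda$ and $\lambda'$, and add the two inequalities to get

$$
\|G(\lambda)-G(\lambda')\|^2\le-L\,(\lambda-\lambda')^\top\bigl(G(\lambda)-G(\lambda')\bigr). \tag{13}
$$

In particular $G$ is $L$-Lipschitz. Also $\|M_W\|\le L$, because (2) has the form $CH^{-1/2}\Pi H^{-1/2}C^\top$ with an orthogonal projector $\Pi$, and $\|CH^{-1/2}\|^2\le L$.

### 4.2 Convergence to a ridge

Let $\delta_0$ be the largest of $L$ and the finitely many numbers $4L^2\|v\|/\|M_Wv\|$ with $M_Wv\ne0$. It does not depend on the starting point.

**Theorem 7** (cf. [5, Theorem 16]) *Let (P) be infeasible, $X\ne\emptyset$, and $\delta>\delta_0$. For the iterates (3) with (10), $G_i\to v$ and $\lambda^i-(i/\delta)v$ converges. There is a ridge with direction $v$ whose distance from $\lambda^i$ tends to zero.*

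*Proof* Write $r_i:=G_i-v$. Terms $O(1)$ are bounded independently of $i$.

*Step 1: eventually all steps are full and regularized.* By (8) and (11), $f(\lambda^i)\to\infty$. By (6), on the convex set $P_W$ the function $f$ agrees with a quadratic with Hessian $-M_W$. If $M_W\succ0$, this quadratic is bounded above, so $W$ is not recurrent. After discarding finitely many iterates, which does not affect the claims, we have $B_i=M_i+\delta I$ for all $i$.

Hence $G_i^\top d_i\ge\delta\|d_i\|^2$. For $0\le\alpha\le1$, the slope $G(\lambda^i+\alpha d_i)^\top d_i$ is then at least $(\delta-L)\|d_i\|^2>0$. So $\alpha_i=1$.

*Step 2: eventually $M_iv=0$.* By (5) and $\delta>L$,

$$
\tilde f(\lambda^{i+1})-\tilde f(\lambda^i)\ge\tfrac\delta2\|d_i\|^2-\|v\|\|d_i\|\ge\|v\|\bigl(\|d_i\|-2\|v\|/\delta\bigr).
$$

The second inequality is $\frac\delta2(\|d_i\|-2\|v\|/\delta)^2\ge0$. As $\tilde f$ is bounded above, summation gives

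$$
\sum_{j<i}\|d_j\|\le 2i\|v\|/\delta+O(1).
$$

Let $u_i:=\lambda^i-\bar\lambda-(i/\delta)v$. By (12) and (13), $\|r_i\|^2\le-Lu_i^\top r_i$. This implies $\|r_i\|\le L\|u_i\|$ and, on expanding the square, $\|u_i+r_i/\delta\|\le\|u_i\|$. From $\delta d_i=G_i-M_id_i$ we obtain

$$
u_{i+1}=u_i+r_i/\delta-M_id_i/\delta .
$$

Therefore $\|u_{i+1}\|\le\|u_i\|+L\|d_i\|/\delta$, and

$$
\|u_i\|\le 2iL\|v\|/\delta^2+O(1).
$$

Let $W$ be recurrent. By (6), the vector

$$
G_i+M_W\lambda^i=v+M_W\bar\lambda+r_i+M_Wu_i+(i/\delta)M_Wv
$$

is the same for all $i$ with $W_i=W$. For these $i$,

$$
(i/\delta)\|M_Wv\|\le2L\|u_i\|+O(1)\le 4iL^2\|v\|/\delta^2+O(1).
$$

Letting $i\to\infty$ gives $\delta\|M_Wv\|\le4L^2\|v\|$. Since $\delta>\delta_0$, this forces $M_Wv=0$.

*Step 3: reduction to the feasible case.* For large $i$ we now have $B_iv=\delta v$, so $d_i=v/\delta+s_i$ with $s_i:=B_i^{-1}r_i$. Use that $\tilde f$ is nondecreasing in the direction $v$, then (5) and $LI\preceq B_i\preceq2\delta I$:

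$$
\tilde f(\lambda^{i+1})\ge\tilde f(\lambda^i+s_i)\ge\tilde f(\lambda^i)+\tfrac12r_i^\top s_i\ge\tilde f(\lambda^i)+\tfrac1{4\delta}\|r_i\|^2 .
$$

This is (8) for the shifted problem, so Lemma 5 gives $\sum\|r_i\|<\infty$. Thus $G_i\to v$ and $\sum\|s_i\|<\infty$. It follows that $\lambda^i-(i/\delta)v$ converges to some $\hat\lambda$.

*Step 4: the limiting half-line is a ridge.* Some $W$ is the active set of $z(\hat\lambda+tv)$ for arbitrarily large $t$. Convex combinations of solutions of (1) with active set $W$ are again solutions with active set $W$. So $W$ is the active set for all $t\ge t_0$, for some $t_0$. With $\lambda^\ddagger:=\hat\lambda+t_0v$, equation (6) gives

$$
G(\hat\lambda+tv)=G(\lambda^\ddagger)-(t-t_0)M_Wv\qquad(t\ge t_0).
$$

Along $t=i/\delta$ the left side tends to $v$, by Step 3 and Lipschitz continuity. Hence $M_Wv=0$ and $G(\lambda^\ddagger)=v$. So $\{\lambda^\ddagger+tv:t\ge0\}$ is a ridge, and by Step 3 its distance from $\lambda^i$ tends to zero. □

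### 4.3 The hypotheses cannot be dropped

Consider the problem with two stages $x_0,x_1\in\mathbb R^2$ and a parameter $a$,

$$
\min\ \tfrac12\|x_0\|^2+\tfrac12\|x_1\|^2\quad\text{s.t.}\quad x_0+(a,0)-x_1=0,\quad x_0=0,\quad x_1\in\{0\}\times[-1,1].
$$

Only the first constraint is dualized. Then $G(\lambda)=(a,-\operatorname{clip}\lambda_2)$, where clip is the projection onto $[-1,1]$. If $\lambda_1\lambda_2\ne0$, the three fixed coordinates have nonzero multipliers, so every working set fixes them. The Newton matrix is then $\operatorname{diag}(0,1)$ for $|\lambda_2|<1$ and $0$ for $|\lambda_2|>1$. We run (3) with (10).

**Remark 2** For $a=0$ the problem is feasible and violates LICQ. The maximizers form the line $\lambda_2=0$. From $\lambda^0=(1,\frac12)$ the iterates are $\lambda^i=\bigl(1,\frac12(\frac{\delta}{1+\delta})^i\bigr)$. So neither uniqueness nor finite termination can be added to Corollary 6.

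**Remark 3** For $a=2$ the problem is infeasible. Take $0<\delta<\frac12$ and $\lambda^0=(1,\frac1{2\delta})$. When $\lambda_1>0$ and $\lambda_2=\pm\frac1{2\delta}$, the search direction is $(2,\mp1)/\delta$. The slope along it is everywhere at least $3/\delta$, so the full step is taken. Hence

$$
\lambda^i=\Bigl(1+\frac{2i}\delta,\ \frac{(-1)^i}{2\delta}\Bigr).
$$

These points run to infinity while alternating between two distinct parallel lines, so they approach no half-line. Conjecture 17 of [5], which asserts convergence to an infinite ray for every $\delta>0$, is therefore false.

## 5 Conclusions

Under feasibility and LICQ, finite convergence of the dual Newton strategy with exact line search follows from the ascent inequality (8), the identity (6), and the closedness of $G(P_W)$. For infeasible coupling constraints and large regularization, Step 2 of Theorem 7 reduces the analysis to the feasible case. Remark 3 shows that some lower bound on the regularization is necessary there. We have not tried to find the smallest one.
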